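# Minimizing several submodular functions over k-partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $d$ submodular functions on an $n$-element set are given by value oracles. Summing each function over the parts of a $k$-partition gives the partition a vector of $d$ costs. For fixed $k$ and $d$, we show that the Pareto frontier of these vectors has $n^{O(\log n)}$ points, and we compute it deterministically in $n^{O(\log n)}$ time. The functions need not be symmetric, monotone or integer-valued, and fixed lower bounds on the part sizes are allowed. If $d$ budgets can be met simultaneously, we meet them within a factor $1+\varepsilon$ in time $n^{O(\log(1/\varepsilon))}$, with costs measured above the value of the whole set. The exact algorithm is quasi-polynomial; we do not obtain a polynomial one.

*Keywords:* Submodular functions; Symmetric submodular functions; Submodular $k$-partition; Multicriteria optimization; Pareto frontier

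## 1. Introduction

Throughout, $V$ is a set of $n$ elements and $f_1,\dots,f_d:2^V\to\mathbb R$ are *submodular*, that is,
$$f_i(X)+f_i(Y)\ge f_i(X\cup Y)+f_i(X\cap Y)\qquad (X,Y\subseteq V).$$
They are given by value oracles, and we normalize $f_i(\emptyset)=0$. Fix $k\ge2$ and positive integers $s_1,\dots,s_k$, and put $s=\max_j s_j$. A partition $P=(P_1,\dots,P_k)$ of $V$ is *admissible* if $|P_j|\ge s_j$ for every $j$. Its $i$th *cost* is
$$T_i(P)=\sum_{j=1}^k f_i(P_j)-f_i(V)\ \ge 0. \tag{1}$$
The *Pareto frontier* consists of the coordinatewise minimal cost vectors of admissible partitions. Oracle calls, arithmetic operations and comparisons take unit time. All constants, including those in exponents, may depend on $k$, $d$ and $s$.

For $k=2$, the cost (1) is Cunningham's connectivity function [2]. Queyranne [1] minimizes one such function over nontrivial sets with $O(n^3)$ oracle calls, by repeatedly merging a pendent pair. This is the case $k=2$, $d=s=1$. It has been extended in two separate directions.

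The first direction allows more parts. Minimum $k$-cut is polynomial for fixed $k$ in graphs [3] and hypergraphs [4]. For one general submodular function, polynomial algorithms have been published for $k=3$ [5], $k=4$ [6] and, very recently, $k=5$ [7]. Fixed lower bounds on part sizes were proposed by Guiñez and Queyranne as a step towards general $k$, and were handled for hypergraphs in [8].

The second direction allows more objectives. Armon and Zwick [9] solved the budgeted minimum cut problem in graphs. Aissi, Mahjoub, McCormick and Queyranne [10] and Beideman, Chandrasekaran and Xu [8] bounded the frontier in graphs and in hypergraphs of bounded rank. The closest work to ours is that of Chandrasekaran, Chekuri and Zhu [11], who give a quasi-polynomial algorithm for multiobjective minimum cut in hypergraphs of arbitrary rank. That result concerns two parts and explicitly given hyperedges. In the oracle model, Goemans and Soto [12] minimize one symmetric submodular function over a hereditary family.

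We treat both directions at once, for arbitrary submodular functions and all fixed $k$, $d$ and $s$.

* The whole frontier, with a partition attaining each point, can be computed deterministically in $n^{O(\log n)}$ time (Theorem 4). The bound does not depend on the function values.
* Given budgets $b_i$ and $0<\varepsilon\le1/2$, in time $n^{O(\log(1/\varepsilon))}$ we find an admissible partition with $T_i\le(1+\varepsilon)b_i$ for all $i$, or conclude that none has $T_i\le b_i$ for all $i$ (Theorem 5).

The first result minimizes any nondecreasing function of the $d$ costs, such as their maximum, their product, or one cost subject to budgets on the others. We know of no published subexponential algorithm for this problem, even for two symmetric submodular functions and $k=2$.

The model covers many partitioning problems. If $f$ is the entropy of a family of random variables, (1) is the total correlation between the groups. If $f$ is a matroid rank function, (1) measures how far the partition is from a direct sum. For a hypergraph, choose a head in each hyperedge, and let $f(X)$ be the weight of the hyperedges that have their head in $X$ but are not contained in $X$. Then (1) is the weight of the $k$-cut. Different costs may come from different kinds of structure.

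Our algorithm replaces a pendent pair by the following alternative. After guessing the positions of a bounded number of blocks of elements, either we can merge blocks or exclude parts for them, or most undecided blocks are almost free to move between their remaining parts. In the second case we form competing partitions from free blocks. Pareto optimality says that each competitor is too expensive in some coordinate, and this excludes a part for a constant fraction of the blocks in some class.

Several ingredients have precedents. Guessing a bounded number of terminals is used in [3,4]. Conditioning until a mutual information potential stabilizes resembles correlation rounding [13]. Our merging rule uses sets that are unbreakable in the sense of [14], and the exclusion step is an elementary container argument [15,16]. Quasi-polynomial exact algorithms accompanied by $n^{O(\log(1/\varepsilon))}$ approximation schemes are known for hedge cuts [17] and for certain polymatroid quotients [18].

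We use two published algorithms. A submodular function can be minimized in strongly polynomial time [19,20]. For submodular $g$ on $W$, the quantity $g(X)+g(W\setminus X)$ can be minimized over $\emptyset\ne X\subsetneq W$ with $O(|W|^3)$ oracle calls and operations [1].

Section 2 defines free blocks and shows how to produce them. Section 3 uses them to prove the two theorems. Section 4 discusses limits of the results.

## 2. Free blocks

We begin with one function $f$, and write $[k]=\{1,\dots,k\}$. For disjoint sets, put
$$f(X\mid C)=f(X\cup C)-f(C),\qquad I(X;Y\mid C)=f(X\mid C)-f(X\mid C\cup Y).$$
The quantity $I$ is nonnegative, symmetric in $X$ and $Y$, and nondecreasing in each of them. It satisfies the chain rule
$$I(X\cup M;Y\mid C)=I(M;Y\mid C)+I(X;Y\mid C\cup M).\tag{2}$$

A *labeled set* is a set $W$ whose elements carry labels from $[k]$, and $W_j$ denotes its elements with label $j$. For $C$ disjoint from $W$, define
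$$T(W\mid C)=\sum_j f(W_j\mid C)-f(W\mid C)\ \ge0.$$
Identifying labels cannot increase this quantity. Expanding the definitions gives, for disjoint $M,W,C$,
$$T(M\cup W\mid C)=T(M\mid C)+T(W\mid C\cup M)+\sum_j I(W_j;M\setminus M_j\mid C\cup M_j).\tag{3}$$

An *anchor* is a pair $(A,B)$ of disjoint labeled sets. Its *value* is
$$\ell(A,B)=T(A\mid\emptyset)+T(B\mid V\setminus B).$$
Suppose that its labels agree with a partition $P$. Two applications of (3) give
$$T(P)\ \ge\ \ell(A,B)+T\big(V\setminus(A\cup B)\mid A\big).\tag{4}$$
Also by (3), adding a set $D$ with label $j$ to $A$, or to $B$, increases $\ell$ by
$$I(D;A\setminus A_j\mid A_j),\qquad\text{respectively}\qquad\sum_{l\ne j}I\big(D;B_l\mid V\setminus(B\cup D)\big).\tag{5}$$
In particular, enlarging an anchor never lowers its value.

Let $L\subseteq[k]$ be nonempty. A set $D\subseteq V\setminus(A\cup B)$ is *$(L,\eta)$-free* if
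$$f(D\mid A_j)\ \le\ f\big(D\mid (V\setminus(B\cup D))\cup B_l\big)+\eta\qquad\text{for all }j\in L,\ l\in[k].\tag{6}$$
By submodularity, freeness survives when the anchor is enlarged by elements outside $D$. Likewise, a union of $s$ disjoint $(L,\eta)$-free sets is $(L,s\eta)$-free.

Consider a tree on the vertex set $[k]$. Write its edges as $e=\{p_e,q_e\}$, with all the $p_e$ in the same class of its bipartition. Disjoint sets $D_e$, one per edge, together with the rest of $V$, form a partition $Q$ of cost
$$T(Q)=\sum_e f(D_e)+f\Big(V\setminus\bigcup_e D_e\Big)-f(V).$$

**Lemma 1.** *Let $(A,B)$ be an anchor and put $\zeta=4k\eta$, where $\eta\ge0$.*

*(a) For each edge $e$, let $Z_e$ be a union of at most four $(e,\eta)$-free sets, all these sets being disjoint. The partition $Q$ formed from the $Z_e$ satisfies*
$$T(Q)\le\ell(A,B)+(k+1)\zeta.$$

*(b) Let $D_e^u$, for $u=1,\dots,4$, be disjoint $(e,\eta)$-free sets, and put $D^u=\bigcup_eD^u_e$. Suppose that for each $u$ the partition formed from the $D_e^u$ costs at least $t$. Give $D_e^1,D_e^3$ the label $p_e$, and give $D_e^2,D_e^4$ the label $q_e$. Then*
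$$\ell(D^1\cup D^2,\ D^3\cup D^4)\ \ge\ 4t-3\ell(A,B)-3(k+2)\zeta.$$

**Proof.** Subtracting a modular function from $f$ does not affect costs, anchor values or freeness. We may therefore assume that $\max_{j\in e}f(D\mid A_j)=0$ for each of the given $(e,\eta)$-free sets $D$. For $W$ disjoint from $D$, submodularity and (6) then give
$$f(D\mid W)\le0\quad\text{if }A_j\subseteq W\text{ for some }j\in e,\tag{7}$$
$$f(D\mid W)\ge-\eta\quad\text{if }W\cap B\subseteq B_l\text{ for some }l.\tag{8}$$
There are fewer than $4k$ free sets, so adding any collection of them under (8) lowers $f$ by at most $\zeta$. Order the labels so that each label after the first has exactly one earlier neighbour in the tree.

(a) Put $Z=\bigcup_eZ_e$ and $Y_j=A_j\cup\bigcup_{e\ni j}Z_e$. By (7), $f(Y_j)\le f(A_j)$. Each $Y_j$ after the first meets the union of the earlier ones exactly in $Z_e$, where $e$ joins $j$ to its earlier neighbour. Repeated submodularity and (8) yield
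$$\sum_jf(A_j)\ \ge\ f(A\cup Z)+\sum_ef(Z_e)\ \ge\ f(A)-\zeta+\sum_ef(Z_e).$$
Hence $T(A\mid\emptyset)\ge\sum_ef(Z_e)-\zeta$.

Next put $C=V\setminus B$ and $C'=C\setminus Z$. By (7), $f(C)\le f(C')$. By (8), $f(C\cup B_j)\ge f(C'\cup B_j)-\zeta$. Therefore
$$\begin{aligned}T(B\mid C)&=\sum_jf(C\cup B_j)-(k-1)f(C)-f(V)\\&\ge\sum_jf(B_j\mid C')+f(C')-f(V)-k\zeta\\&\ge f(V\setminus Z)-f(V)-k\zeta.\end{aligned}$$
Adding the two bounds proves (a).

(b) Let $Z_e=\bigcup_uD_e^u$ and $Z=\bigcup_eZ_e$, and set
$$\varphi=\sum_ef(Z_e),\quad\varphi_u=\sum_ef(D_e^u),\quad\psi=f(V\setminus Z)-f(V),\quad\psi_u=f(V\setminus D^u)-f(V).$$
By (8), both $\varphi_u$ and $\sum_ef(D_e^1\cup D_e^2)$ are at most $\varphi+\zeta$. By (7), both $\psi_u$ and $f(V\setminus(D^3\cup D^4))-f(V)$ are at most $\psi$. Since $\varphi_u+\psi_u\ge t$, it follows that
$$\varphi_u\ge t-\psi,\qquad\psi_u\ge t-\varphi-\zeta.$$

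Let $A'=D^1\cup D^2$ and $B'=D^3\cup D^4$. In the chosen order of labels, $T(A'\mid\emptyset)$ is the sum of the quantities $I(A'_j;\text{union of the earlier parts}\mid\emptyset)$. Thus
$$T(A'\mid\emptyset)\ \ge\ \sum_eI(D_e^1;D_e^2\mid\emptyset)\ \ge\ \varphi_1+\varphi_2-\varphi-\zeta.$$
The labels on $D^3$ and on $D^4$ lie in opposite classes of the bipartition. Identifying the labels within each class gives
$$T(B'\mid V\setminus B')\ \ge\ I(D^3;D^4\mid V\setminus B')\ \ge\ \psi_3+\psi_4-\psi.$$
Consequently $\ell(A',B')\ge4t-3(\varphi+\psi)-3\zeta$. Part (a) bounds $\varphi+\psi$ by $\ell(A,B)+(k+1)\zeta$, which completes the proof. □

We now show how to obtain free sets. A *state* is a partition of $V$ into *blocks*, each carrying a nonempty *list* of labels. A partition $P$ *fits* the state if every block lies in a part $P_j$ with $j$ in its list.

We *refine* a state by shortening lists and by merging blocks with equal lists. Let $\mathcal U_L$ be the class of blocks whose list is $L$. The list $L$ is *active* if $|L|\ge2$, the class $\mathcal U_L$ is nonempty, and no block has a strictly larger list. Once $L$ is active, refinement never increases $|\mathcal U_L|$, and $L$ stays active until its class is empty.

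An *anchor of the state* is an anchor made of blocks with one-element lists, labeled accordingly. To *guess* an object means to branch over all its possible values. Fix the constants
$$\kappa=\frac1{12ksd},\qquad r=48k^2s\Big(k+2+\frac4\kappa\Big).$$

**Lemma 2.** *Suppose we are given a state and, for each $i$, an anchor of it and a number $\delta_i\ge0$. In polynomial time we can list refinements of the state, each with enlargements of the given anchors, so that the following holds.*

*Let $P$ fit the given state, and suppose that $T_i(P)$ exceeds the $f_i$-value of the $i$th given anchor by at most $\delta_i$, for every $i$. Then $P$ fits some listed refinement in which, for every $i$ and every active $L$, at least $(1-\kappa)|\mathcal U_L|$ blocks of $\mathcal U_L$ are $(L,\delta_i/(48k^2s))$-free for $f_i$ and the $i$th enlarged anchor.*

**Proof.** We keep a separate anchor for each pair $(i,L)$, initially the $i$th given anchor. Consider one pair. Write $(A,B)$ for its current anchor, drop the index $i$, and put $\theta=\delta/r$. Label $V$ according to $P$.

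Let $L=\{j_1<\dots<j_h\}$. For $0\le a\le h$, let $U^a$ be the union of the blocks outside $A\cup B$ whose lists contain $j_1,\dots,j_a$, and put $C^a=V\setminus(B\cup U^a)$. Thus $C^0=A$. When $L$ is active, $U:=U^h$ is the union of $\mathcal U_L$. For the analysis, define
$$\Phi=T(P)-\ell(A,B)+\sum_{a=0}^h\sum_{j=1}^kI\big(P_j\cap U^a;\ U^a\setminus P_j\mid C^a\big).$$
Every $I$-term is at most $T(U^a\mid C^a)$. This is at most $T(U^0\mid A)$ by (3), and hence at most $\delta$ by (4). Therefore $0\le\Phi\le2k^2\delta$.

By (2), an $I$-term cannot increase when elements move from $U^a$ into $C^a$, or when they are deleted from $U^a$. So $\Phi$ does not increase under a refinement that $P$ fits. Nor does it increase when blocks of $\mathcal U_L$, with their labels in $P$, are added to $A$ or to $B$.

For an active $L$, an *anchoring step* takes at most $r$ blocks of $\mathcal U_L$, reduces their lists to their labels in $P$, and adds all of them to $A$ or all of them to $B$. It is *useful* if it lowers $\Phi$ by more than $\theta$. There can be at most $2k^2r$ useful steps for each pair $(i,L)$.

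Suppose that $L$ is active and no useful step exists. We give two refinement rules that preserve the fit of $P$.

*Exclusion rule.* If $D\in\mathcal U_L$ lies in $P_j$, where $j=j_a$, then
$$I(D;A\setminus A_j\mid A_j)\le\theta,\tag{9}$$
$$I\big(D;B_l\mid V\setminus(B\cup D)\big)\le\theta\quad\text{for all }l\ne j,\tag{10}$$
$$I\big(D;U^{a-1}\setminus U^a\mid C^{a-1}\big)\le\theta.\tag{11}$$
Inequalities (9) and (10) follow from (5). For (11), note that $U^{a-1}\setminus U^a$ avoids $P_j$. By (2), adding $D$ to $A$ lowers the term of $\Phi$ indexed by $(a-1,j)$ by at least the left side of (11).

These three inequalities can be tested without knowing $P$. The rule deletes $j$ from the list of $D$ if one of them fails.

*Merging rule.* On subsets of $U$, define
$$g(X)=I(X;U\setminus X\mid C^h),\qquad J(X,Y)=g(X)+g(Y)-g(X\cup Y),$$
where $X$ and $Y$ are disjoint. The function $g$ is symmetric, submodular and nonnegative, with $g(\emptyset)=g(U)=0$. In particular, $J$ is nondecreasing in each argument.

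Start with the single piece $U$ and split it in two stages, keeping blocks intact.

1. While some piece can be split into $X,Y$, each with at least $r$ blocks, such that $J(X,Y)\le2\delta$, split it.
2. Then, while some piece can be split into nonempty $X,Y$ with $J(X,Y)\le2\theta$, split it.

For the first stage, enumerate $r$ blocks on each side and minimize a submodular function. For the second, use Queyranne's algorithm. The rule merges the blocks within each final piece.

To see that this is safe, put $X=P_j\cap U$ and $Y=U\setminus P_j$. For $M\subseteq X$, direct expansion gives
$$J(M,Y)=I(M;Y\mid C^h)+I\big(M;Y\mid C^h\cup(X\setminus M)\big).$$
By (2), the two summands are the decreases in the $(h,j)$ term of $\Phi$ caused by adding $M$ to $A$ and to $B$, respectively. Hence $J(M,Y)\le2\theta$ whenever $M$ consists of at most $r$ blocks. The same holds with $X$ and $Y$ interchanged.

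Suppose that a final piece $W$ meets both $X$ and $Y$, and let $W'\supseteq W$ be its piece at the end of the first stage. We have
$$J(X\cap W',Y\cap W')\le J(X,Y)=2g(X)\le2\delta.$$
Since $W'$ was not split in the first stage, one of $X\cap W'$ and $Y\cap W'$ has fewer than $r$ blocks. The preceding paragraph and monotonicity give $J(X\cap W,Y\cap W)\le2\theta$. Then the second stage would have split $W$, a contradiction.

The procedure is as follows.

**Algorithm STABILIZE**

1. **If** some pair $(i,L)$ has a useful anchoring step, perform it.
2. **Otherwise**, apply the first rule, in a fixed order over all $i$ and active $L$, that changes the state.
3. **Repeat** until neither action is possible.
4. For each $i$, **return** the union of the anchors kept for the pairs $(i,L)$.

Every iteration lowers the total length of the lists, so there are at most $kn$ iterations. Only the anchoring steps depend on $P$. Their number is bounded by a constant, and we guess their times and contents. This gives polynomially many branches, one of which follows the procedure for $P$.

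A block has a one-element list after an anchoring step, so it is never added again. The unions in Step 4 are therefore anchors.

It remains to prove freeness at termination. Fix $i$ and an active $L$, and let $N=|\mathcal U_L|$. The merging rule changes nothing, so its final pieces are the blocks themselves. It makes at most $N/r$ splits in the first stage and at most $N$ in the second. A split increases the sum of $g$ over the pieces by $J(X,Y)$. Thus
$$\sum_{D\in\mathcal U_L}g(D)\ \le\ 2\delta N/r+2\theta N=4\theta N.$$
At least $(1-\kappa)N$ blocks therefore satisfy
$$f(D\mid C^h)-f\big(D\mid V\setminus(B\cup D)\big)=g(D)\le4\theta/\kappa.$$

For such a block, (9)–(11) hold for every $j\in L$, because the exclusion rule changes nothing. From (9) and the $h$ inequalities (11),
$$f(D\mid A_j)\le f(D\mid C^h)+(k+1)\theta\qquad(j\in L).$$
Since $|L|\ge2$, inequality (10) holds for every $l\in[k]$. Together these give (6) with
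$$\eta=(k+2+4/\kappa)\theta=\delta/(48k^2s).$$
Freeness persists when the anchors are united in Step 4. □

## 3. Using free blocks for finding the Pareto frontier

Given a state, join two labels if they occur together in a list. For a connected component $K$ of this graph, the blocks with lists in $K$ have union $V_K=\bigcup_{j\in K}P_j$, for every fitting partition $P$. We can therefore work on the known ground set $V_K$ with label set $K$. Replacing the partition of $V_K$ changes each total cost by the same amount as its cost on $V_K$. Lemmas 1 and 2 remain valid for the smaller label set with the original constants.

Suppose that $|K|\ge2$. Choose a spanning tree on $K$ and, for each edge $e$, an active list $L_e\supseteq e$. Put $m=s(|K|-1)$. A *transversal* is a sequence of $m$ distinct blocks, with $s$ positions filled from $\mathcal U_{L_e}$ for each edge $e$. Let $D_e$ be the union of those $s$ blocks. The sets $D_e$ and the rest of $V_K$ form a partition, and we identify the transversal with it.

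Put
$$\gamma=\tfrac12(2d)^{-4},\qquad N_0=16(ks)^2(2d)^4,\qquad c=\min\{\kappa,\ \gamma2^{-4ks}\}.$$
If every class $\mathcal U_{L_e}$ has at least $N_0$ blocks, then every part of a transversal has at least $s$ elements. The transversal is then admissible under any assignment of the labels in $K$ to its parts.

If the blocks of a transversal are free as in Lemma 2, its sets $D_e$ are $(e,\eta)$-free with $\eta=\delta/(48k^2)$. For this value of $\eta$, the error terms in Lemma 1 satisfy
$$(k+1)\zeta\le3(k+2)\zeta\le\delta/2.\tag{12}$$

Say that a new state *makes progress* if, for some active list $L$ of the old state, it has at most $(1-c)|\mathcal U_L|$ blocks with list $L$.

**Lemma 3.** *Given a state with an active list, we can list in polynomial time states that make progress, with the following property. If an admissible partition $P$ on the Pareto frontier fits the given state, then an admissible partition with the same cost vector fits a listed state. Each listed state either refines the given one or assigns one-element lists throughout one component.*

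**Proof.** Choose a component $K$ with $|K|\ge2$ and a tree as above. All costs and anchors in this proof refer to $V_K$. Let $\tau_i$ be the $i$th cost of $P$ there. We generate the candidates described below and retain those that make progress.

*Small classes.* If some $\mathcal U_{L_e}$ has fewer than $N_0$ blocks, guess all their labels. This empties the class. We may now assume that all these classes have at least $N_0$ blocks.

*Ties.* For each transversal, list a state that labels $V_K$ accordingly. If some transversal $Q$ has $T_i(Q)\le\tau_i$ for all $i$, Pareto optimality forces equality in every coordinate. The corresponding state then proves the lemma.

Otherwise, there is an $i$ such that at least a $1/d$ fraction of the transversals have $T_i(Q)>\tau_i$. Call these transversals *expensive*. Guess $i$, and use only $f_i$ from now on.

*Stabilization.* Guess the least cost $t$ of an expensive transversal. There are polynomially many possibilities. Also guess an anchor $(A^0,B^0)$ of maximum value among those that agree with $P$ and have at most $2m$ blocks in each of their two sets. Put
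$$\ell^0=\ell(A^0,B^0),\qquad\delta=t-\ell^0.$$
By (4), $\ell^0\le\tau_i<t$. Thus $\delta>0$ and $\tau_i-\ell^0\le\delta$.

Record the labels of this anchor, apply Lemma 2 to $f_i$, and list the resulting states. Consider the correct branch, with enlarged anchor $(A,B)$. If one of the classes $\mathcal U_{L_e}$ has shrunk by at least a $\kappa$ fraction, we are done.

Suppose that none has. In a class that originally had $N$ blocks, at most $2\kappa N$ of them have left the class or taken part in a merge. At most $\kappa N$ of the others fail to be free. Hence at least a $1-3\kappa$ fraction of the original blocks in each class are free for $(A,B)$.

Fill the $m$ positions independently and uniformly from the original classes. The result is an expensive transversal with probability at least $(1-m^2/N_0)/d\ge3/(4d)$. It contains a block that is not free with probability at most $3\kappa m\le1/(4d)$. So it is an expensive transversal of free blocks with probability at least $1/(2d)$.

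Now draw four such sequences independently. With probability at least
$$(2d)^{-4}-8m^2/N_0\ \ge\ \gamma,$$
they are four disjoint expensive transversals of free blocks. Label them as in Lemma 1(b). Since $\ell(A,B)\le\tau_i<t$, that lemma and (12) show that the resulting anchor has value at least
$$t-\delta/2\ >\ \ell^0.\tag{13}$$

*Exclusion.* Return to the original state. Each of the $4m$ positions has a prescribed class and, by Lemma 1(b), a prescribed label. Let $\mathcal H$ consist of the sequences of $4m$ distinct blocks whose anchor, formed in this way, has value greater than $\ell^0$. We can compute $\mathcal H$. By (13), it contains at least a $\gamma$ fraction of the product of the classes. By the maximality of $\ell^0$, no member of $\mathcal H$ has all its prescribed labels agreeing with $P$.

Call a prefix of length $u$ *dense* if at least a $\gamma2^{-u}$ fraction of its completions lie in $\mathcal H$. The empty prefix is dense. Guess a longest dense prefix whose labels agree with $P$. Its length $u$ is less than $4m$.

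By averaging, at least a $\gamma2^{-u-1}$ fraction of the blocks in the next class extend it to a dense prefix. None of these blocks has the label prescribed for the next position, since the prefix was longest. Delete that label from all their lists. The partition $P$ fits the resulting state, and $\gamma2^{-u-1}\ge c$, so this state makes progress.

Each guess has polynomially many possible values, and we have made a bounded number of them. □

**Algorithm FRONTIER**

1. Start with every element as its own block, with list $[k]$.
2. **While** the current state has an active list, branch over the states given by Lemma 3.
3. At each final state, record the partition specified by the labels if it is admissible.
4. **Return** one recorded partition for each minimal recorded cost vector.

**Theorem 4.** *For fixed $k$, $d$ and $s$, and arbitrary submodular functions given by value oracles, the Pareto frontier has $n^{O(\log n)}$ points. The algorithm FRONTIER computes it, with an admissible partition for each point, deterministically in $n^{O(\log n)}$ time.*

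**Proof.** Once a list is active, its class has at most $n$ blocks and never grows. Each application of Lemma 3 shrinks one such class by a factor of at least $1/(1-c)$. There are at most $2^k$ lists, so every branch has length $O(\log n)$. Each node has polynomially many children, which gives the time bound.

By Lemma 3, every point of the frontier is attained along some branch. Every other recorded vector is dominated by one of these points, so Step 4 returns exactly the frontier. □

For approximation, one application of Lemma 2 can be charged to a halving of some $\delta_i$, instead of a reduction in the number of blocks.

**Theorem 5.** *Fix $k$, $d$ and $s$. Given budgets $b_1,\dots,b_d\ge0$ and $0<\varepsilon\le1/2$, a deterministic algorithm running in time $n^{O(\log(1/\varepsilon))}$ either finds an admissible partition with $T_i\le(1+\varepsilon)b_i$ for all $i$, or correctly reports that no admissible partition has $T_i\le b_i$ for all $i$.*

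**Proof.** Suppose that an admissible partition $P$ meets the budgets. We describe a successful branch, beginning with the initial state of FRONTIER.

On a component $K$ with at least two labels, let $\tau_i$ be the cost of $P$ on $V_K$. By (3), $\tau_i\le b_i$. Start with empty anchors and $\delta_i=b_i$. We maintain that the $i$th anchor has value at least $\tau_i-\delta_i$.

Apply Lemma 2 to all $d$ functions, and keep the enlarged anchors. Then proceed according to the first applicable case.

1. If $K$ is no longer connected, start afresh on each of its components with at least two labels.
2. If an active class has fewer than $N_0$ blocks, guess all their labels and repeat.
3. Otherwise, in every active class at least a $1-d\kappa\ge1/2$ fraction of the blocks are free for all $d$ functions. Choose a transversal $Q$ of such blocks.

In the third case, let $\ell_i$ be the value of the $i$th anchor. Lemma 1(a) and (12) give
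$$T_i(Q)\le\ell_i+\delta_i/2\qquad\text{for all }i.$$
If $T_i(Q)\le\tau_i+\varepsilon b_i/k$ for every $i$, use $Q$ on $V_K$ and finish this component.

Otherwise, guess an index $i$ for which that inequality fails. It satisfies
$$0\le\tau_i-\ell_i<\delta_i/2-\varepsilon b_i/k.$$
We may therefore halve $\delta_i$ while preserving the invariant, and repeat. The same inequality shows that a halving occurs only when $\delta_i>2\varepsilon b_i/k$.

Fewer than $2k$ components arise. Each has at most $2^k$ steps of the second kind and $O(\log(1/\varepsilon))$ halvings. The successful branch thus uses $O(\log(1/\varepsilon))$ steps, each with polynomially many choices. We explore all branches to this depth and test the partitions they produce.

On the successful branch, at most $k$ disjoint components are finished by transversals. Each increases the $i$th cost by at most $\varepsilon b_i/k$, so the resulting partition has the required costs. □

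If $f_i(V)\ge0$ for every $i$, the same factor $1+\varepsilon$ holds for budgets on the sums $\sum_jf_i(P_j)$. If the functions and budgets are integral and $b_i\le M$ for some $M\ge2$, taking $\varepsilon=1/(M+1)$ solves the budget problem exactly in $n^{O(\log M)}$ time.

## 4. Related problems

Queyranne [1] showed that separating two prescribed elements under a symmetric submodular function is as hard as general submodular minimization. That problem is now known to be polynomial. With two objectives, prescribing the elements changes the picture: the unconstrained problem is covered by Theorem 4, while the prescribed version needs exponentially many oracle calls. It was already known to be NP-hard for graphs [21]. The following proof uses the usual hidden-set method, as in [22].

**Proposition 6.** *Given two symmetric submodular functions, two budgets and two elements $u,v$, a deterministic algorithm needs $2^{\Omega(n)}$ oracle calls to decide whether some set separating $u$ from $v$ meets both budgets.*

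**Proof.** Let $V=W\cup\{u,v\}$ with $|W|=2h$. Let $f_1$ be the cut function of the unit-weight star joining $u$ to $W$. Let $f_2$ be the cut function of a unit-weight complete graph on $W$ together with a star of edge weight $2h$ joining $v$ to $W$.

For $X\ni u$ with $v\notin X$, put $y=|X\cap W|$. Then
$$f_1(X)=2h-y,\qquad f_2(X)=y(4h-y).$$
No such set meets both budgets $h$ and $3h^2-1$.

For an $h$-element set $Z\subseteq W$, lower $f_2(X)$ by one whenever $X\cap W\in\{Z,W\setminus Z\}$. This preserves symmetry. It also preserves submodularity, since the complete graph has submodular slack $2|Y\setminus Y'|\,|Y'\setminus Y|\ge2$ on every non-nested pair $Y,Y'\subseteq W$. The set $Z\cup\{u\}$ now meets both budgets.

An oracle call distinguishes the original instance from the modified one for at most one pair $\{Z,W\setminus Z\}$. Thus at least $\frac12\binom{2h}h$ calls are needed on the original instance. □

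The exponent in Theorem 4 cannot be a constant independent of $d$: already for graphs and $k=2$ there can be $\Omega(n^d)$ Pareto-optimal cuts [8]. We have no superpolynomial lower bound for fixed $k$, $d$ and $s$. The logarithm in our exponent arises because each constant-factor reduction of a class may require new anchors. Whether the frontier of arbitrary submodular functions over $k$-partitions has polynomial size, and can be computed in polynomial time, is left open here.

## References

[1] M. Queyranne, Minimizing symmetric submodular functions, Mathematical Programming 82 (1998) 3–12.

[2] W.H. Cunningham, Decomposition of submodular functions, Combinatorica 3 (1983) 53–68.

[3] O. Goldschmidt, D.S. Hochbaum, A polynomial algorithm for the k-cut problem for fixed k, Mathematics of Operations Research 19 (1994).

[4] K. Chandrasekaran, C. Chekuri, Hypergraph k-cut for fixed k in deterministic polynomial time, Mathematics of Operations Research 47 (2022).

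[5] K. Okumoto, T. Fukunaga, H. Nagamochi, Divide-and-conquer algorithms for partitioning hypergraphs and submodular systems, Algorithmica 62 (2012).

[6] T. Hirayama, Y. Liu, K. Makino, K. Shi, C. Xu, A polynomial time algorithm for finding a minimum 4-partition of a submodular function, Proceedings of SODA, 2023.

[7] Y. Liu, K. Shi, C. Xu, A polynomial time algorithm for finding a minimum 5-partition of a submodular function, arXiv:2611.21187, 2026.

[8] C. Beideman, K. Chandrasekaran, C. Xu, Multicriteria cuts and size-constrained k-cuts in hypergraphs, arXiv:2006.11589, 2020.

[9] A. Armon, U. Zwick, Multicriteria global minimum cuts, Algorithmica 46 (2006).

[10] H. Aissi, A.R. Mahjoub, S.T. McCormick, M. Queyranne, Strongly polynomial bounds for multiobjective and parametric global minimum cuts in graphs and hypergraphs, Mathematical Programming 154 (2015) 3–28.

[11] K. Chandrasekaran, C. Chekuri, W. Zhu, Multiobjective hypergraph min-cut in quasi-polynomial time, arXiv:2609.04389, 2026.

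[12] M.X. Goemans, J.A. Soto, Algorithms for symmetric submodular function minimization under hereditary constraints and generalizations, SIAM Journal on Discrete Mathematics 27 (2013).

[13] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proceedings of SODA, 2012.

[14] K. Kawarabayashi, M. Thorup, The minimum k-way cut of bounded size is fixed-parameter tractable, Proceedings of FOCS, 2011.

[15] J. Balogh, R. Morris, W. Samotij, Independent sets in hypergraphs, Journal of the American Mathematical Society 28 (2015).

[16] D. Saxton, A. Thomason, Hypergraph containers, Inventiones Mathematicae 201 (2015).

[17] M. Ghaffari, D.R. Karger, D. Panigrahi, Random contractions and sampling for hypergraph and hedge connectivity, Proceedings of SODA, 2017.

[18] K. Chandrasekaran, C. Chekuri, W. Zhu, A polymatroidal perspective on random contraction, arXiv:2609.04521, 2026.

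[19] S. Iwata, L. Fleischer, S. Fujishige, A combinatorial strongly polynomial algorithm for minimizing submodular functions, Journal of the ACM 48 (2001).

[20] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, Journal of Combinatorial Theory, Series B 80 (2000).

[21] C.H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, Proceedings of FOCS, 2000.

[22] Z. Svitkina, L. Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, SIAM Journal on Computing 40 (2011).
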